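\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}
\newtheorem{Definition}{Definition}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}
\title{A Shared Information Approach to De-anonymization of Databases with Dependent Members}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, database matching is studied without the assumption that different members have independent entries. The members lie on a lattice. Their entries form a stationary field with finite entropies, which satisfies the equipartition property and a mixing condition. For a homogeneous population, the critical rate of growth is shown to be the entropy rate of one anonymized entry, minus the conditional entropy rate per member of the anonymized database given the labeled one. Above this rate, every scheme matches a vanishing fraction of the members. Below it, almost all members can be matched, provided that some finite parts of the two databases have a positive mutual information rate. For independent members, this gives the mutual information threshold of Shirani, Garg and Erkip. For dependent members, the critical rate can be positive even when each anonymized entry is independent of the entire labeled database. For periodic populations, a sharp threshold is found for each type of member, under informativeness and identifiability conditions. The results are evaluated for Markovian and Gaussian populations.
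\end{abstract}

\section{Introduction}
Medical, financial and behavioral records are commonly released with the names of their owners removed. Well-known attacks have restored these names by linking the released records to a second, labeled database \cite{sweeney,netflix}. The risk of such an attack is usually assessed as if the members of a database were unrelated. In practice, neighbors and relatives have correlated health, consumption and mobility patterns. An attacker can then use the anonymized entries as evidence about one another.

The information theoretic study of database matching includes the conditions of \cite{cmk} for matching every entry, and those of Shirani, Garg and Erkip \cite{sge} for matching almost every entry. In \cite{sge}, there are about $2^{mR}$ independent members, each with a pair of entries of length $m$ drawn from a stationary ergodic process. Matching is shown to be possible when $R$ is below the mutual information rate of the pair, and impossible when $R$ is above it. Later work has given finer results for Gaussian entries \cite{dck}, and has treated synchronization errors \cite{be} and the reordering of fragments of a memoryless sequence \cite{ws}. For high-dimensional Gaussian entries, the transition is known to be all-or-nothing \cite{wyfm}. The work closest to ours is that of Wang and Hu \cite{wh}. They consider a fixed number of shuffled views with Gaussian or product laws, and show that shared information determines which pairs of views can be matched. In all of these works, different members are independent. Dependent users are studied in \cite{takbiri}, but the attacker there knows a statistical profile of each user instead of a correlated database, and the relevant entry lengths are polynomial in the number of users.

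In this paper, we extend the theorems of \cite{sge} to dependent members. We place the members on $\mathbb{Z}^d$ and assume stationarity, finite entropies, equipartition and mixing (Definition \ref{def:reg}). The dependence may have infinite range and may decay arbitrarily slowly with distance. Let $X_i$ and $Y_i$ be the labeled and anonymized entries of member $i$, and let $h$ denote the entropy rate along an entry. For a homogeneous population, the critical rate is
\begin{equation}\label{eq:C}
C=h(Y_0)-\lim_{Q\uparrow\mathbb{Z}^d}\frac{h(Y_Q|X_Q)}{|Q|},
\end{equation}
where the limit is along cubes. If $R>C$, the fraction of correctly matched members tends to zero for every scheme. If $R<C$, it can be made to tend to one, provided that some finite parts of the two databases have a positive mutual information rate (Theorem \ref{th:hom}). The rate $C$ is the mutual information per member between the databases, plus the redundancy per member within the anonymized database. The second term vanishes in \cite{sge}, but it can dominate. In a Gaussian example below, it raises the threshold from $0.007$ to $1.2$ bits, although the law of each matching pair is unchanged. We derive this result from Theorems \ref{th:ach} and \ref{th:con}, which allow several periodically arranged types of members. They give a sharp threshold for each type, under the two conditions in Definition \ref{def:id}.

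We build on several earlier ideas. Typicality matching is from \cite{sge}. Testing a candidate tuple against every partition, and lower bounding an entropy by revealing the correspondences within each part, both appear in \cite{wh}. The clustering of random variables that we use is due to \cite{narayanan,chan}. Deciding the center of a large consistent window is a device from random jigsaw puzzles \cite{bfm}. What is new is that the population does not split into independent groups of bounded size. A false tuple may contain pieces of the true population in any shape and order, and we control these by a multiscale grouping. Chains of strongly dependent members may be infinite, and we show that the labeled database locates such chains. Finally, our converse compares two estimates of the conditional entropy of the labeling, which are compatible only if almost no member is matched.

Section \ref{sec:not} fixes the notation and Section \ref{sec:form} defines the model. Section \ref{sec:pre} develops the tools. The scheme is analyzed in Section \ref{sec:ach}, and the converse is proved in Section \ref{sec:con}. Section \ref{sec:ex} establishes \eqref{eq:C} and evaluates it. Section \ref{sec:end} lists what remains open.

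\section{Notation}\label{sec:not}
Logarithms are in base two, and $[n]=\{1,\dots,n\}$. Symbols take values in a finite set with counting measure, or in a Euclidean space with Lebesgue measure. Densities and the entropy $H$ are taken with respect to these measures. The first $m$ symbols of a process $G$ are written $G^m$, and $h(G)=\lim_m H(G^m)/m$ is its entropy rate. We set $h(G|G')=h(G,G')-h(G')$ and $I(G;G')=h(G)-h(G|G')$, so $I$ is always a rate. The chain rule and submodularity pass from $H$ to $h$.

Fix $d,q\ge1$ and let $V=\mathbb{Z}^d\times[q]$. The member $(u,a)\in V$ has \emph{site} $u$ and \emph{type} $a$. Translations act by $(u,a)+v=(u+v,a)$, distances between sites are in the maximum norm, and $Q_\ell=\{-\ell,\dots,\ell\}^d\times[q]$. We write $Y_A=(Y_i)_{i\in A}$ for a set $A\subset V$, and $Y_\sigma=(Y_{\sigma(b)})_{b\in B}$ for an injection $\sigma:B\to V$.

\section{Problem Formulation}\label{sec:form}
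A \emph{population} assigns to each member $i\in V$ a pair of processes $Z_i=(X_i,Y_i)$, with symbols $(X_{i,t},Y_{i,t})$, $t\ge1$. The two alphabets do not depend on $i$. The joint law is known to the attacker.

\begin{Definition}[Regular Population]\label{def:reg}
A population is regular if it has the following properties.
\begin{enumerate}
\item[(P1)] Stationarity. Its law is invariant under translations of $V$ and under shifts of $t$.
\item[(P2)] Finite entropies and equipartition. Single symbols have finite entropy. There is a constant $K$ such that, for every finite $W\subset V$ and every $m$, the array $Z_W^m$ has a density and $H(Z_W^m)\ge-Km|W|$. For all finite $W,A\subset V$, the density $p$ of $(X_W^m,Y_A^m)$ satisfies
\[
-\tfrac1m\log p(X_W^m,Y_A^m)\to h(X_W,Y_A)\quad\text{in probability.}
\]
\item[(P3)] Mixing. For all $\ell$, $r$ and $\delta>0$, there are $g$ and $m_0$ with the following property. If $m\ge m_0$ and the sites $u_0,\dots,u_r$ have pairwise distances at least $g$, then the joint law $P$ of the $r+1$ blocks $Z^m_{Q_\ell+u_j}$ and the product $\Pi$ of their individual laws satisfy
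\begin{equation}\label{eq:mix}
P(E)\le2^{\delta m}\,\Pi(E)+2^{-m/\delta}\quad\text{for every event }E.
\end{equation}
\end{enumerate}
\end{Definition}

All populations below are regular. By stationarity and subadditivity, each rate $h(X_W,Y_A)$ exists, is finite, and equals $\inf_mH(X_W^m,Y_A^m)/m$.

\begin{Remark}\label{rem:ind}
The entropy conditions in (P2) are automatic for finite alphabets. By Lemma \ref{lem:smb}, equipartition holds if every $Z_W$ is ergodic in $t$. It also holds if the members are independent and each $Z_i$ is ergodic. Property (P3) holds whenever the dependence between members has finite range. Thus the model of \cite{sge}, with finite entropies, is a regular population with $d=q=1$. Examples with infinite range are given in Section \ref{sec:ex}.
\end{Remark}

\begin{Definition}[Family of Databases]
For each $m$, the set of members is $\Lambda=\Gamma_m\times[q]$, where the $\Gamma_m\subset\mathbb{Z}^d$ are boxes all of whose side lengths tend to infinity. Let $n=|\Lambda|$. The rate of growth $R=\lim_m\frac1m\log n$ is assumed to exist and be finite. The labeled database is $X_\Lambda^m$. The anonymized database has $n$ rows, and row $\Theta(i)$ equals $Y_i^m$. Here $\Theta:\Lambda\to[n]$ is a uniform bijection, independent of the entries. We write $\cO$ for the pair of databases.
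\end{Definition}

\begin{Definition}[Matching Scheme]
A scheme maps $\cO$ to a bijection $\widehat\Theta:\Lambda\to[n]$. Its accuracy on type $a$ is
\[
s_a=\frac1{|\Gamma_m|}\sum_{u\in\Gamma_m}P\big(\widehat\Theta(u,a)=\Theta(u,a)\big).
\]
\end{Definition}

For $q=1$, success in the sense of \cite{sge} means $s_1\to1$.

A \emph{rooted partition} of a finite set $B$ is a partition $\cP=(A_0;A_1,\dots,A_r)$, $r\ge0$, in which only the root part $A_0$ may be empty. For finite $B\subset W\subset V$, let
\[
D_W(\cP)=h(X_W,Y_{A_0})+\sum_{j=1}^rh(Y_{A_j})-h(X_W,Y_B)\ \ge0 .
\]

\begin{Definition}[Critical Rate]
The critical rate of type $a$ is
\[
c_a=\sup_{B\subset W}\ \min_{\cP:\,r\ge1}\frac{D_W(\cP)}{r}.
\]
The supremum is over finite $B\subset W\subset V$ such that $B$ contains a member of type $a$. The minimum is over rooted partitions of $B$.
\end{Definition}

The minimum is the shared information \cite{chan} of $X_W$ and the $Y_b$, $b\in B$, computed from entropy rates. Two degenerate situations have to be excluded. The labeled database may carry no information about a type, or some members may be interchangeable.

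\begin{Definition}[Informativeness and Identifiability]\label{def:id}
A type $a$ is informative if $I(X_W;Y_A)>0$ for some finite $W$ and some finite set $A$ of members of type $a$.

For $\cA\subset[q]$, let $V_\cA=\mathbb{Z}^d\times\cA$. The set $\cA$ is identifiable if, for every injection $\sigma:V_\cA\to V$ other than the inclusion, there are finite $W\subset V$ and $A\subset V_\cA$ such that the total variation distance between the laws of $(X_W^m,Y^m_{\sigma|_A})$ and $(X_W^m,Y_A^m)$ tends to one.
\end{Definition}

For example, suppose that all $Z_W$ are ergodic and that the pairs $(X_V,Y_i)$, $i\in V$, have distinct laws. Then every $\cA$ is identifiable, by the ergodic theorem. For $q=1$, we will prove that informativeness implies identifiability.

\section{Preliminaries}\label{sec:pre}
We first recall the equipartition theorem for densities and note two consequences of (P2).

\begin{Lemma}[Barron \cite{barron}]\label{lem:smb}
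Let $G$ be a stationary ergodic process such that each $G^m$ has a density $p$ and finite entropy, and $h(G)$ is finite. Then $-\frac1m\log p(G^m)\to h(G)$ almost surely.
\end{Lemma}

\begin{Proposition}\label{prop:aep}
(a) Let $W,A$ be finite and let $\sigma:A\to V$ be an injection. If $h(X_W,Y_\sigma)\ne h(X_W,Y_A)$, then the total variation distance between the laws of $(X_W^m,Y_\sigma^m)$ and $(X_W^m,Y_A^m)$ tends to one.

(b) Let $G_0,\dots,G_r$ be disjoint finite collections of the processes $X_i,Y_i$. If their joint and product laws satisfy \eqref{eq:mix} for all large $m$, then $\sum_jh(G_j)-h(G_0,\dots,G_r)\le\delta$.
\end{Proposition}

\begin{proof}
For densities $p,p'$, numbers $h,h'$ and $\beta>0$, let $E=\{p\ge2^{-m(h+\beta)}\}$ and $E'=\{p'\le2^{-m(h'-\beta)}\}$. The set $E$ has reference measure at most $2^{m(h+\beta)}$, so
\[
\int_{E\cap E'}p'\le2^{-m(h'-h-2\beta)}.
\]
For (a), take the two densities, ordered so that their rates satisfy $h<h'$, and take $2\beta<h'-h$. The probability of $E$ tends to one under $p$. It tends to zero under $p'$, since the probability of $E'$ tends to one under $p'$.

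For (b), let $p$ be the joint density and $h$ its rate. Let $p'$ be the product density and $h'=\sum_jh(G_j)$. By (P2), $P(E\cap E')\to1$. Hence \eqref{eq:mix} forces $h'-h-2\beta\le\delta$, and $\beta$ is arbitrary.
\end{proof}

The next proposition bounds the probability that an arbitrary tuple of members imitates a given window.

\begin{Proposition}[Window Typicality]\label{prop:typ}
Fix finite $B\subset W$ and $\epsilon>0$. There are an integer $L$ and sets $\cT_m$ with $P((X_W^m,Y_B^m)\in\cT_m)\to1$ such that the following holds. Every injection $\sigma:B\to V$ can be assigned a rooted partition $\cP(\sigma)=(A_0;A_1,\dots,A_r)$ of $B$, in such a way that:
\begin{enumerate}
\item[(i)] $\sigma^{-1}(W)\subset A_0$ and $\sigma(A_0)\subset Q_L$;
\item[(ii)] among the injections into a given set of $n$ members, at most $|Q_L|^{|B|}n^r$ are assigned any given rooted partition with $r$ non-root parts;
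\item[(iii)] for all large $m$, uniformly in $\sigma$,
\[
P\big((X_W^m,Y_\sigma^m)\in\cT_m\big)\le2^{-m(D_W(\cP(\sigma))-\epsilon)};
\]
\item[(iv)] $h(X_W,Y_{\sigma(A_0)})+\sum_{j=1}^rh(Y_{\sigma(A_j)})-h(X_W,Y_{\sigma(B)})\le\epsilon$.
\end{enumerate}
\end{Proposition}

\begin{proof}
Let $k=|B|$. Choose $\delta>0$ with $(k+4)\delta\le\epsilon$ and $1/\delta\ge\max_\cP D_W(\cP)$. Choose $\ell_0$ with $W\subset Q_{\ell_0}$. Given $\ell_s$, choose a gap $g_s>2\ell_s$ which is valid in (P3) for $\ell_s$, $\delta$ and every $r\le k$. Put $\ell_{s+1}=\ell_s+g_s$ and $L=\ell_k$.

Given $\sigma$, start at stage $s=0$, using the origin and the sites of $\sigma(B)$ as centers. If two centers are closer than $g_s$, delete one of them which is not the origin, and pass to stage $s+1$. At each stage, the translates of $Q_{\ell_s}$ by the centers cover $\sigma(B)$. The procedure stops at some stage $s\le k$, with centers $u_0=0,u_1,\dots,u_r$ at pairwise distances at least $g_s$. The cubes $Q_{\ell_s}+u_j$ are disjoint, and we set
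\[
A_j=\sigma^{-1}(Q_{\ell_s}+u_j).
\]
For $j\ge1$, the center $u_j$ is the site of a member of $\sigma(B)$, so $A_j$ is nonempty. Property (i) is immediate. For (ii), each nonzero center has at most $n$ possible values, and then each $\sigma(b)$ has at most $|Q_L|$ possible values. The collections
\begin{equation}\label{eq:groups}
(X_W,Y_{\sigma(A_0)}),\ Y_{\sigma(A_1)},\ \dots,\ Y_{\sigma(A_r)}
\end{equation}
lie in different cubes. They therefore satisfy \eqref{eq:mix} for all large $m$, uniformly in $\sigma$. Proposition \ref{prop:aep}(b) gives (iv).

Let $p$ be the density of $(X_W^m,Y_B^m)$. For $A\subset B$ and an injection $\tau:A\to Q_L$, let $p_\tau(x,y_A)$ be the density of $(X_W^m,Y_\tau^m)$, and let $p_\tau(y_A)$ be that of $Y_\tau^m$. Define $\cT_m$ as the set of $(x,y)$ such that $p(x,y)\ge2^{-m(h(X_W,Y_B)+\delta)}$ and, for all such $A$ and $\tau$,
\[
p_\tau(x,y_A)\le2^{-m(h(X_W,Y_A)-\delta)},\qquad p_\tau(y_A)\le2^{-m(h(Y_A)-\delta)} .
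\]
The number of conditions does not depend on $m$. At the true entries, Markov's inequality shows that any other density exceeds $2^{m\delta/2}$ times the true density with probability at most $2^{-m\delta/2}$. Together with (P2), this gives $P((X_W^m,Y_B^m)\in\cT_m)\to1$.

Finally, suppose that the collections \eqref{eq:groups} are made independent. By translation invariance, the density of $(X_W^m,Y_\sigma^m)$ is then $p_{\tau_0}(x,y_{A_0})\prod_{j\ge1}p_{\tau_j}(y_{A_j})$, where $\tau_j=\sigma|_{A_j}-u_j$. The reference measure of $\cT_m$ is at most $2^{m(h(X_W,Y_B)+\delta)}$. So its probability under this product is at most $2^{-m(D_W(\cP(\sigma))-(r+2)\delta)}$. Inequality \eqref{eq:mix} and the choice of $\delta$ give (iii).
\end{proof}

We now describe how members cluster. For finite $W$, add an element $*$ which stands for $X_W$, and let each $i\in W$ stand for $Y_i$. For $F\subset\{*\}\cup W$, let $f(F)$ be the joint entropy rate of the corresponding processes. The function $f$ is submodular.

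\begin{Definition}[Cohesion]
Let $\lambda>0$. A nonempty set $F$ is $\lambda$-cohesive if $\sum_{j=1}^pf(F_j)-f(F)\ge\lambda(p-1)$ for every partition of $F$ into nonempty sets $F_1,\dots,F_p$.

A type $a$ is isolated at level $\lambda$ if the following holds for every finite $W$. No $\lambda$-cohesive subset of $\{*\}\cup W$ contains two members of type $a$, and none contains both $*$ and a member of type $a$.
\end{Definition}

For sets without $*$, cohesion does not depend on $W$ and is translation invariant. The following lemma is known, and we include its short proof.

\begin{Lemma}[Narayanan \cite{narayanan}; Chan et al.\ \cite{chan}]\label{lem:part}
Every nonempty $U\subset\{*\}\cup W$ has a partition such that:
\begin{enumerate}
\item[(a)] each part is $\lambda$-cohesive;
\item[(b)] each $\lambda$-cohesive subset of $U$ lies in a single part;
\item[(c)] any $p$ distinct parts satisfy $\sum_{j=1}^pf(F_j)-f(\bigcup_jF_j)\le\lambda(p-1)$.
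\end{enumerate}
In particular, the union of two intersecting $\lambda$-cohesive sets is $\lambda$-cohesive.
\end{Lemma}

\begin{proof}
Among the partitions of $U$ which minimize $\sum_j(f(F_j)-\lambda)$, take one with the fewest parts. Splitting or merging parts cannot decrease the sum, which gives (a) and (c). Suppose that a cohesive set $F$ meets exactly the parts $F_1,\dots,F_p$, with $p\ge2$. Add these parts to $F$ one at a time. Submodularity gives
\[
f\Big(\bigcup_jF_j\Big)\le f(F)+\sum_j\big(f(F_j)-f(F\cap F_j)\big)\le\sum_jf(F_j)-\lambda(p-1).
\]
Merging them would give a minimizer with fewer parts, so (b) holds. For the last statement, take $U$ to be the union.
\end{proof}

\begin{Proposition}[Isolation]\label{prop:iso}
An informative type $a$ is isolated at every level $\lambda>c_a$.
\end{Proposition}

\begin{proof}
A cohesive set containing $*$ and a member of type $a$ would give $c_a\ge\lambda$. So no such set exists. It remains to exclude a cohesive set $F\subset V$ which contains two members $i$ and $i+u$ of type $a$, with $u\ne0$. Suppose that there is one.

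Take finite $W$ and $A$, with $A$ of type $a$, such that $\gamma=I(X_W;Y_A)>0$. Fix an integer $J$ with $J\gamma-1>\lambda|A|$. For a large positive multiple $v$ of $u$, put $W'=\bigcup_{j=1}^J(W+jv)$ and $A'=\bigcup_{j=1}^J(A+jv)$. By (P3) and Proposition \ref{prop:aep}(b), $h(Y_{A'})\ge Jh(Y_A)-1$. Also $h(Y_{A'}|X_{W'})\le Jh(Y_A|X_W)$. Hence
\begin{equation}\label{eq:grow}
I(X_{W'};Y_{A'})\ge J\gamma-1>\lambda|A|.
\end{equation}

For each $b\in A$, some translate of $F$ contains $b$ and $b+u$. Its successive translates by $u$ intersect one another in turn. By Lemma \ref{lem:part}, there is therefore a finite cohesive set containing $b+v,\dots,b+Jv$. Let $W''$ be a finite set containing $W'$ and these $|A|$ cohesive sets, and apply Lemma \ref{lem:part} to $\{*\}\cup W''$.

By (b), the parts $F_1,\dots,F_p$ which meet $A'$ number at most $|A|$. By (a) and the first paragraph, the part $F_0$ containing $*$ is not among them. By (c),
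\[
\lambda|A|\ge\sum_{j=0}^pf(F_j)-f\Big(\bigcup_{j=0}^pF_j\Big)\ge f(F_0)+f\Big(\bigcup_{j=1}^pF_j\Big)-f\Big(\bigcup_{j=0}^pF_j\Big)\ge I(X_{W'};Y_{A'}).
\]
This contradicts \eqref{eq:grow}.
\end{proof}

\section{Database Matching Scheme}\label{sec:ach}
In this section, we describe a scheme with two stages. The first stage finds the row of a member up to confusion with nearby members. The second stage removes this confusion. Let $\cA=\{a:c_a>R\}$. We may assume that $\cA$ is nonempty.

For each $a\in\cA$, translation invariance lets us choose finite sets $B_a\subset W_a$ with $(0,a)\in B_a$ such that, for some $\epsilon>0$ common to all $a\in\cA$,
\begin{equation}\label{eq:margin}
D_{W_a}(\cP)\ge r(R+3\epsilon)\quad\text{for every rooted partition $\cP$ of $B_a$.}
\end{equation}
Apply Proposition \ref{prop:typ} to each pair $(B_a,W_a)$, and let $L$ be the largest of the resulting integers. An injection $\rho:B_a\to[n]$ is called \emph{typical at} $u$ if $X^m_{W_a+u}$, together with the rows $\rho(b)$, $b\in B_a$, lies in the corresponding set $\cT_m$. In the first stage, the scheme forms the lists
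\[
\cL_{(u,a)}=\{\rho(0,a):\rho\text{ is typical at }u\}.
\]

The second stage uses an integer $\ell$ and sets $\cT'_m$, which are chosen in the proof below. Put $B'=Q_\ell\cap V_\cA$. At each site $u$, the scheme searches for an injection $\rho:B'\to[n]$ with two properties. First, $\rho(b)\in\cL_{b+u}$ for every $b\in B'$. Second, $X^m_{Q_\ell+u}$ together with the rows $\rho(b)$ lies in $\cT'_m$. If such injections exist, the scheme picks one and proposes the row $\rho(0,a)$ for the member $(u,a)$, for each $a\in\cA$.

Sites for which a required window leaves $\Lambda$ are skipped. A proposal is kept if its row is proposed for no other member. The kept proposals are then extended to a bijection arbitrarily. We call this the \emph{window matching} scheme.

\begin{Theorem}\label{th:ach}
Consider a family of databases with rate of growth $R$, generated by a regular population. If $\cA=\{a:c_a>R\}$ is identifiable, then the window matching scheme satisfies $s_a\to1$ for every $a\in\cA$.
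\end{Theorem}

\begin{proof}
Only $o(n)$ sites are skipped. All estimates below are uniform over the remaining sites, by translation invariance.

\emph{First stage.} An injection $\rho:B_a\to[n]$ corresponds to the injection $\sigma(b)=\Theta^{-1}(\rho(b))-u$ from $B_a$ into $\Lambda-u$. The true injection is typical with probability $1-o(1)$. By \eqref{eq:margin} and Proposition \ref{prop:typ}(ii) and (iii), the expected number of typical injections whose partition has $r\ge1$ is at most a constant times
\[
\sum_{r=1}^{|B_a|}n^r\,2^{-m(r(R+3\epsilon)-\epsilon)}\to0 .
\]
If $r=0$, then $\sigma(B_a)\subset Q_L$ by (i). So with probability $1-o(1)$,
\begin{equation}\label{eq:list}
\Theta(u,a)\in\cL_{(u,a)}\subset\Theta\big((Q_L+u)\cap\Lambda\big).
\end{equation}

\emph{Second stage.} Let $\mathcal{S}_\ell$ be the finite set of injections $\sigma:Q_\ell\cap V_\cA\to V$ which change every site by at most $L$, and which move at least one member $(0,a)$. Call $\sigma\in\mathcal{S}_\ell$ \emph{undetected} if the total variation distance between the laws of $(X^m_{Q_\ell},Y^m_\sigma)$ and $(X^m_{Q_\ell},Y^m_{Q_\ell\cap V_\cA})$ does not tend to one.

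The restriction of an undetected injection to a smaller cube is undetected. If undetected injections existed for all $\ell$, K\"onig's lemma would give an injection of $V_\cA$ all of whose restrictions to cubes are undetected. This contradicts identifiability. Fix $\ell$ for which there is none. By intersecting finitely many tests, we obtain sets $\cT'_m$ with
\[
P\big((X^m_{Q_\ell},Y^m_{B'})\in\cT'_m\big)\to1,\qquad\sum_{\sigma\in\mathcal{S}_\ell}P\big((X^m_{Q_\ell},Y^m_\sigma)\in\cT'_m\big)\to0 .
\]

With probability $1-o(1)$, \eqref{eq:list} holds for all members of $B'+u$, the true injection passes the test at $u$, and no injection in $\mathcal{S}_\ell$ passes it. On this event the search succeeds. Any injection that it can return changes sites by at most $L$, by \eqref{eq:list}, and is not in $\mathcal{S}_\ell$. So the proposals at $u$ are correct.

The expected number of wrong or missing proposals for types in $\cA$ is therefore $o(n)$. Each wrong proposal causes at most one correct proposal to be discarded, and the theorem follows.
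\end{proof}

\section{Converse}\label{sec:con}
In this section, we show that above the critical rate not even a positive fraction of the members of a type can be matched. Identifiability is not needed.

\begin{Theorem}\label{th:con}
Consider a family of databases with rate of growth $R$, generated by a regular population. If type $a$ is informative and $R>c_a$, then $s_a\to0$ for every matching scheme. More generally, this holds whenever $a$ is isolated at some level $\lambda<R$.
\end{Theorem}

\begin{proof}
By Proposition \ref{prop:iso}, it suffices to prove the second statement. Randomization cannot increase the optimal accuracy, so let the scheme be deterministic.

Fix $\epsilon>0$ and $W=Q_\ell$, and put $k=|W|$. Choose disjoint blocks $W+u_1,\dots,W+u_N$ in $\Lambda$ which cover all but $o(n)$ members. For $S\subset W$, define
\[
\varphi(S)=\max\{rR-D_W(\cP):\ \cP=(A_0;A_1,\dots,A_r)\text{ a rooted partition of }W,\ S\subset A_0\}.
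\]
The partition with $r=0$ shows that $\varphi(S)\ge0$. Let $|S|_a$ be the number of members of type $a$ in $S$.

\emph{Step 1: each fixed member of type $a$ lowers $\varphi$.} We claim that
\begin{equation}\label{eq:drop}
\varphi(S)\le\varphi(\emptyset)-(R-\lambda)|S|_a .
\end{equation}
Let $\cP$ attain $\varphi(S)$, and apply Lemma \ref{lem:part} to $\{*\}\cup A_0$. Take the part containing $*$ as the root. This gives a rooted partition $\cP'$ of $A_0$, with $r'$ non-root parts, such that $D_W(\cP')\le\lambda r'$. By isolation, the members of type $a$ in $A_0$ lie in distinct non-root parts, so $r'\ge|S|_a$.

Refine the root of $\cP$ by $\cP'$. The result has $r+r'$ non-root parts, and its value of $D_W$ is $D_W(\cP)+D_W(\cP')$. Hence $\varphi(\emptyset)\ge\varphi(S)+(R-\lambda)r'$, which proves \eqref{eq:drop}.

\emph{Step 2: an upper bound on $H(\Theta|\cO)$.} Apply Proposition \ref{prop:typ} with $B=W$. For $b\in W$, write $\Theta_j(b)=\Theta(b+u_j)$ and $\widehat\Theta_j(b)=\widehat\Theta(b+u_j)$. For a fixed $S\subset W$, let $M_j(S)$ be the number of injections $W\to[n]$ which are typical at $u_j$ and agree with $\Theta_j$ on $S$. By (i), their partitions satisfy $S\subset A_0$. By (ii) and (iii),
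\[
\mathbb{E}M_j(S)\le2^{m(\varphi(S)+2\epsilon)}
\]
for large $m$. Let $E_j$ be the event that $\Theta_j$ is typical at $u_j$ and that $M_j(S)\le2^{m(\varphi(S)+3\epsilon)}$ for all $S\subset W$. By Markov's inequality, $P(E_j)\to1$ uniformly in $j$.

Let $S_j$ be the set on which $\widehat\Theta_j$ and $\Theta_j$ agree. Consider the list of injections which are typical at $u_j$ and agree with $\widehat\Theta_j$ on $S_j$. This list is a function of $(\cO,S_j)$, and its size is $M_j(S_j)$. On $E_j$, it contains $\Theta_j$. Revealing $S_j$ and the indicator of $E_j$ costs at most $k+1$ bits. Therefore
\[
H(\Theta_j|\cO)\le k+1+m\big(\mathbb{E}\varphi(S_j)+3\epsilon\big)+P(E_j^c)\,k\log n .
\]
The members outside the blocks contribute at most $o(n)\log n=o(nm)$ to $H(\Theta|\cO)$. Also $\sum_j\mathbb{E}|S_j|_a=s_an/q-o(n)$. Summing over $j$ and using \eqref{eq:drop}, we obtain
\begin{equation}\label{eq:up}
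\frac{H(\Theta|\cO)}{nm}\le\frac{\varphi(\emptyset)+3\epsilon}{k}-\frac{(R-\lambda)s_a}{q}+o(1).
\end{equation}

\emph{Step 3: a lower bound on $H(\Theta|\cO)$.} By translation invariance and subadditivity, $h(Z_\Lambda)/|\Lambda|$ has the same limit $z$ along every sequence of boxes whose sides all tend to infinity. This limit is finite by (P2). In particular,
\[
H(Z_\Lambda^m)\ge m\,h(Z_\Lambda)=nmz+o(nm).
\]

Let $\cP=(A_0;A_1,\dots,A_r)$ attain $\varphi(\emptyset)$. Let $\xi_1,\dots,\xi_r$ be independent uniform permutations of $[N]$. Define a permutation $\xi$ of $\Lambda$ by $\xi(b+u_j)=b+u_{\xi_s(j)}$ for $b\in A_s$, $1\le s\le r$, with all other members fixed. We may generate the labeling as $\Theta=\Theta^\circ\circ\xi$, where $\Theta^\circ$ is a uniform bijection, and $\Theta^\circ$, $\xi$ and the entries are independent.

Given $\Theta^\circ$, observing $\cO$ is equivalent to observing $(X_\Lambda^m,Y')$, where $Y'_i=Y^m_{\xi^{-1}(i)}$. Thus
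\[
H(\Theta|\cO)\ge H(\xi|X_\Lambda^m,Y')=r\log N!-H(X_\Lambda^m,Y')+H(Z_\Lambda^m).
\]
Each $(X^m_{W+u_j},Y'_{A_0+u_j})$ has the law of $(X_W^m,Y_{A_0}^m)$. For $s\ge1$, each $Y'_{A_s+u_j}$ is an independently chosen translate of $Y^m_{A_s}$, and so has the law of $Y^m_{A_s}$. Subadditivity gives
\[
H(X_\Lambda^m,Y')\le Nm\big(D_W(\cP)+h(Z_W)\big)+o(nm).
\]
Since $\log N!=NmR+o(nm)$, it follows that
\begin{equation}\label{eq:low}
\frac{H(\Theta|\cO)}{nm}\ge\frac{\varphi(\emptyset)}{k}-\Big(\frac{h(Z_W)}{k}-z\Big)-o(1).
\end{equation}

The term $\varphi(\emptyset)$ cancels between \eqref{eq:up} and \eqref{eq:low}, and we are left with
\[
\frac{R-\lambda}{q}\limsup_{m\to\infty}s_a\le\frac{h(Z_{Q_\ell})+3\epsilon}{|Q_\ell|}-z .
\]
The right side tends to zero as $\ell\to\infty$.
\end{proof}

\begin{Remark}
Suppose that every type is informative, that $\{a:c_a>R\}$ is identifiable, and that $R\notin\{c_1,\dots,c_q\}$. By Theorems \ref{th:ach} and \ref{th:con}, the optimal expected fraction of correctly matched members converges to $|\{a:c_a>R\}|/q$.

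If different sites are independent, the supremum defining $c_a$ may be restricted to one site, since members of other sites can be placed in the root part without changing $D_W$. The rate $c_a$ then has the form of the pairwise threshold in \cite{wh}, with the labeled entries of a site acting as one view.
\end{Remark}

\section{Special Cases}\label{sec:ex}
In this section, we take $q=1$. We first compute the critical rate in general, and then for two models in which the dependence can have infinite range.

\subsection{Homogeneous Database Model}
Identify $V$ with $\mathbb{Z}^d$, and let $C$ be given by \eqref{eq:C}.

\begin{Theorem}\label{th:hom}
For a regular population with $q=1$, the limit in \eqref{eq:C} exists and is finite. Moreover:
\begin{enumerate}
\item If $R>C$, then $s_1\to0$ for every matching scheme.
\item If $R<C$ and $I(X_W;Y_A)>0$ for some finite $W$ and $A$, then $s_1\to1$ for the window matching scheme.
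\end{enumerate}
\end{Theorem}

\begin{proof}
Let $\eta=\inf h(Y_0|X_W,Y_A)$, over finite $W$ and finite sets $A$ of sites which precede $0$ lexicographically. For finite $W$ and finite nonempty $B$, the chain rule in this order gives
\begin{equation}\label{eq:chain}
h(Y_B|X_W)\ge|B|\eta,\qquad h(Y_B)\ge h(Y_0)+(|B|-1)\eta .
\end{equation}
Now fix $W$ and $A$, and expand $h(Y_Q|X_Q)$ by the same chain rule for a large cube $Q$. All but $o(|Q|)$ terms are at most $h(Y_0|X_W,Y_A)$, and the others are at most $h(Y_0)$. Hence $h(Y_Q|X_Q)/|Q|\to\eta$. By (P2), $\eta\ge-K-h(X_0)$. So $C=h(Y_0)-\eta$ is finite.

\emph{Part 1.} By \eqref{eq:chain},
\begin{equation}\label{eq:single}
|B|h(Y_0)-h(Y_B|X_W)\le C|B|,\qquad|B|h(Y_0)-h(Y_B)\le C(|B|-1).
\end{equation}
For $\lambda>C$, the partition into singletons therefore shows that no set with two or more elements is $\lambda$-cohesive, whether or not it contains $*$. Apply Theorem \ref{th:con} with $C<\lambda<R$.

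\emph{Part 2.} We show that $c_1=C>0$ and that the single type is identifiable. Theorem \ref{th:ach} then applies.

The first inequality in \eqref{eq:single} gives $c_1\le C$. It also gives $0<I(X_W;Y_A)\le C|A|$, so $C>0$. Let $\lambda>c_1$. By Proposition \ref{prop:iso}, all $\lambda$-cohesive sets are singletons. So Lemma \ref{lem:part} splits $\{*\}\cup Q$ into singletons, and part (c) of that lemma reads
\[
|Q|h(Y_0)-h(Y_Q|X_Q)\le\lambda|Q| .
\]
Letting $Q$ grow gives $C\le\lambda$. Hence $c_1=C$.

Let $\mathcal{G}$ be the set of injections $\sigma:V\to V$ such that $h(X_W,Y_{\sigma(A)})=h(X_W,Y_A)$ for all finite, possibly empty, $W$ and $A$. By Proposition \ref{prop:aep}(a), it suffices to show that $\mathcal{G}$ contains only the identity. Note that $\mathcal{G}$ is closed under composition and under conjugation by translations.

Since $c_1>0$, there are $\epsilon>0$ and finite $B\subset W$ with $0\in B$ such that $D_W(\cP)\ge2\epsilon$ whenever $r\ge1$. For $\sigma\in\mathcal{G}$, Proposition \ref{prop:typ}(iv) says that $D_W(\cP(\sigma|_B))\le\epsilon$. So $r=0$, and $\sigma(0)\in Q_L$ by (i). Thus the set $\Omega=\{\sigma(0):\sigma\in\mathcal{G}\}$ is finite.

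If $\sigma,\sigma'\in\mathcal{G}$ satisfy $\sigma(0)=u$ and $\sigma'(0)=v$, then $i\mapsto\sigma'(\sigma(i)-u)+u$ belongs to $\mathcal{G}$ and sends $0$ to $u+v$. So $\Omega$ is a finite subset of $\mathbb{Z}^d$ which is closed under addition, and hence $\Omega=\{0\}$. Conjugating by translations shows that every $\sigma\in\mathcal{G}$ fixes every site.
\end{proof}

For independent members, $C=I(X_0;Y_0)$, and $R<C$ already implies informativeness. Theorem \ref{th:hom} then gives Theorems 1 and 2 of \cite{sge} in the setting of Remark \ref{rem:ind}, with the converse strengthened from $s_1\not\to1$ to $s_1\to0$. In general $\eta\le h(Y_0|X_0)$, so $C\ge I(X_0;Y_0)$. Thus, for a given law of a matching pair, independence between members gives the smallest value of $C$.

\begin{Remark}
Neither mixing nor informativeness can be dropped from Part 2. For mixing, take an independent population with finite alphabets, and append the same fresh sequence of fair bits to every $Y_i$. This raises $C$ by one and does not help the attacker. For informativeness, let $d=1$ and let $X_V$ be independent of $Y_V$. Let the columns of $Y_V$ be independent copies of a reversible, irreducible and aperiodic Markov chain which is not i.i.d. Then $C>0$. However, reversing the order of the anonymized entries preserves the joint law, so $s_1\le\frac12+o(1)$ for every scheme.
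\end{Remark}

\subsection{Markovian Population Model}
Let $d=1$ and let the alphabets be finite. Assume that the columns $(Z_{i,t})_{i\in\mathbb{Z}}$, $t\ge1$, are independent and identically distributed. Assume that each column is a symbolwise function of a stationary, irreducible and aperiodic finite Markov chain. The memory here runs across members, whereas in the Markovian model of \cite{sge} it runs along an entry.

Properties (P1) and (P2) are clear. In one column, the probability of any pattern on $r+1$ blocks converges to the product of its block probabilities as the gaps grow. It is zero whenever that product is zero. There are finitely many patterns, so $P\le2^\delta\Pi$ in each column when the gaps are large. Multiplying over the columns gives (P3). Informativeness means that $X_V$ and $Y_V$ are not independent. Theorem \ref{th:hom} and the chain rule give the following.

\begin{Corollary}
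In this model, suppose that $X_V$ and $Y_V$ are not independent. Then the optimal accuracy tends to one for $R<C$ and to zero for $R>C$. If $(Z_{i,1})_i$ and $(X_{i,1})_i$ are both Markov chains, then
\[
C=H(Y_{0,1})+H(X_{1,1}|X_{0,1})-H(Z_{1,1}|Z_{0,1}).
\]
\end{Corollary}

As an example of the model, let the $Y_{i,t}$ be independent fair bits, and let $X_{i,t}=Y_{i,t}\oplus Y_{i+1,t}\oplus N_{i,t}$. The noise bits $N_{i,t}$ are independent with mean $p\in(0,\frac12)$. Flipping a whole column of $Y_V$ leaves $X_V$ unchanged, so each anonymized entry is independent of the entire labeled database. On the other hand, $h(Y_Q|X_Q)=1+(|Q|-1)H_2(p)$, where $H_2$ is the binary entropy function. Hence $C=1-H_2(p)$, and almost all members can be matched at every smaller rate.

\subsection{Gaussian Population Model}
Let $(X_{i,t},Y_{i,t})$ be a centered stationary Gaussian field with real symbols. Assume that its $2\times2$ spectral density $\Phi(\theta,\omega)$ is continuous and everywhere positive definite. Here $\theta$ is the frequency across members and $\omega$ is the frequency along an entry. All integrals are with respect to normalized Lebesgue measure on the torus. Put $\overline\Phi_{YY}(\omega)=\int\Phi_{YY}(\theta,\omega)\,d\theta$.

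\begin{Corollary}
In this model, suppose that $\Phi_{XY}$ is not identically zero. Then the optimal accuracy tends to one for $R<C$ and to zero for $R>C$, where
\[
C=\frac12\iint\log\frac{\Phi_{XX}(\theta,\omega)\,\overline\Phi_{YY}(\omega)}{\det\Phi(\theta,\omega)}\,d\theta\,d\omega .
\]
\end{Corollary}

\begin{proof}
The eigenvalues of all covariance matrices lie in a fixed compact subset of $(0,\infty)$. Each $Z_W$ is Gaussian with a spectral density, and is therefore ergodic. This gives (P2).

For (P3), let $\Sigma$ be the covariance of the blocks and let $\Sigma_0$ be its block diagonal part. Their dimension is $\kappa=2(r+1)|Q_\ell|m$. The cross-covariance of two members at displacement $u$ is block Toeplitz, with symbol $\int\Phi(\theta,\omega)e^{\mathrm{i}u\cdot\theta}d\theta$. Uniform approximation of $\Phi$ by trigonometric polynomials shows that this symbol tends to zero uniformly in $\omega$ as $|u|\to\infty$. So for any $\beta\in(0,1)$ and large enough gaps, $(1-\beta)\Sigma_0\preceq\Sigma\preceq(1+\beta)\Sigma_0$ for all $m$. It follows that
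\[
\ln\frac{dP}{d\Pi}(x)\le-\frac\kappa2\ln(1-\beta)+\frac\beta2\,x^\top\Sigma^{-1}x .
\]
Under $P$, the quadratic form is chi-squared with $\kappa$ degrees of freedom. For some $M$ depending only on $\ell$, $r$ and $\delta$, it exceeds $Mm$ with probability at most $2^{-m/\delta}$. If $\beta$ is small, then $dP/d\Pi\le2^{\delta m}$ outside this event, which proves \eqref{eq:mix}.

We use Szeg\H{o}'s theorem in the following form \cite{tilli}. For a continuous positive definite matrix symbol, the log determinant of its Toeplitz matrix on a growing cube, divided by the number of sites, converges to the integral of the log determinant of the symbol. We apply it first in $t$, and then across members using bounded convergence in $\omega$. This gives
\[
h(Y_0)=\frac12\int\log\big(2\pi e\,\overline\Phi_{YY}\big)\,d\omega,\qquad\frac{h(Y_Q|X_Q)}{|Q|}\to\frac12\iint\log\frac{2\pi e\det\Phi}{\Phi_{XX}}\,d\theta\,d\omega .
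\]
Finally, for some $u$ the cross-spectrum of $X_u$ and $Y_0$ is not identically zero, so $I(X_u;Y_0)>0$. Theorem \ref{th:hom} applies.
\end{proof}

For example, let $d=1$ and let the columns be independent. In each column, let both $X$ and $Y$ have covariance $\alpha^{|i-j|}$, and let their cross-covariance be $\rho\,\alpha^{|i-j|}$, where $|\alpha|<1$ and $0<|\rho|<1$. Then
\[
C=-\tfrac12\log(1-\rho^2)-\tfrac12\log(1-\alpha^2).
\]
The first term is the threshold of \cite{sge} for the same law of a matching pair. The second term persists as $\rho\to0$. For $\rho=0.1$, the critical rate is about $0.007$ when $\alpha=0$, and about $1.205$ when $\alpha=0.9$.

\section{Conclusion}\label{sec:end}
We have found the critical rate of database matching for regular homogeneous populations with an informative labeled database, and have shown that the optimal accuracy falls from one to zero at this rate. For periodic populations, we have obtained a threshold for each type under informativeness and identifiability conditions. The behavior exactly at a critical rate is not determined here, and the windows used by the scheme may grow as that rate is approached. The converse relies on cutting the population into blocks with small boundaries. The threshold for dependence structures without such cuts, such as expander graphs, remains open.

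\end{document}
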